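# Directions for the adjoint rank-one update with asymptotically optimal r-order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Griewank, Schlenkrich and Walther proved that two adjoint rank-one updates solve $n$ nonlinear equations with r-order at least $\rho_n$, the positive root of $\rho^n(\rho-1)=1$. They argued that no rank-one method should be expected to do better. We show that their own update formula, with full steps and a different choice of directions, reaches the r-order $\rho_n^{2-o(1)}$ as $n\to\infty$, using one function value and one adjoint per step. With a fixed number $p$ of additional tangents per step it reaches $\rho_n^{p+2-o(1)}$. The results are local. They assume exact arithmetic and a Jacobian that is non-singular and Lipschitz continuous at the root, but no independence of the steps. The exponent $p+2$ is best possible: no deterministic method that makes these evaluations at each iterate can guarantee more than $\rho_n^{p+2+o(1)}$, even for entire functions.

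**Keywords:** nonlinear equations, r-order, adjoint Broyden method, deflation, lower bounds

## 1 Convergence of adjoint quasi-Newton methods

We seek a root $x_*\in\mathbb R^n$ of a map $F$ with values in $\mathbb R^n$, where $n\ge2$. Norms are Euclidean or spectral. Our standing hypothesis is:

**(H)** $F(x_*)=0$, the matrix $J=F'(x_*)$ is non-singular, and in a neighbourhood of $x_*$ the map $F$ is continuously differentiable with $\|F'(x)-J\|\le L\|x-x_*\|$.

The r-order of a sequence $x_i\to x_*$ is $\liminf_i\big|\ln\|x_i-x_*\|\big|^{1/i}$. It is infinite if the sequence terminates at $x_*$. We study the adjoint tangent rank-one (ATR1) update of [SGW06], also called the adjoint Broyden update.

**Algorithm 1 (ATR1 iteration)** *Given $x_0$ and $A_0$, put $x_1=x_0-A_0^{-1}F(x_0)$. For $i=1,2,\dots$, unless $F(x_i)=0$, select $\sigma_i\ne0$ and put*

$$A_i=A_{i-1}+\frac{\sigma_i\sigma_i^T}{\sigma_i^T\sigma_i}\big(F'(x_i)-A_{i-1}\big),\qquad x_{i+1}=x_i-A_i^{-1}F(x_i).\tag{1}$$

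A step needs the value $F(x_i)$ and the adjoint $\sigma_i^TF'(x_i)$. Griewank, Schlenkrich and Walther [GSW06] treat two choices. One is $\sigma_i=F(x_i)$. The other is $\sigma_i=(F'(x_i)-A_{i-1})(x_i-x_{i-1})$, which also costs one tangent $F'(x_i)v$. For both they prove an r-order of at least $\rho_n$. This improves on the bound $2^{1/(2n)}$ for Broyden's method [Gay79] and equals the classical order of the secant method with well-placed points [OR70, Jan79].

In [GSW06] the order $\rho_n$ is called maximal, on the heuristic ground that a matrix built from rank-one corrections still depends on data that are $n$ steps old. We show that $\rho_n$ can be exceeded within Algorithm 1 itself, and we determine asymptotically by how much. For the comparison we admit all methods with the same evaluations.

**Definition 2 (Methods of type $p$)** *A method of type $p\ge0$ starts from $(x_0,A_0)$. At each iterate $x_i$ it evaluates $F(x_i)$ and then, in any order, at most $p$ tangents $F'(x_i)v$ and at most one adjoint $\sigma^TF'(x_i)$. Directions and iterates are arbitrary deterministic functions of the starting data and all earlier results.*

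*The method guarantees the order $\omega$ if, for every $F$ satisfying (H) and all $(x_0,A_0)$ close enough to $(x_*,J)$, its iterates converge to $x_*$ with r-order at least $\omega$. We write $\omega^*_{n,p}$ for the supremum of the guaranteed orders, and $\omega^{\rm ATR}_{n,p}$ for the supremum over the instances of Algorithm 1 of type $p$.*

The methods of [GSW06] are of types 0 and 1. We shall prove that both suprema equal $\rho_n^{p+2+o(1)}$.

Several ingredients are classical. Cycles that reuse derivative information are analysed in [Bre73]. Orthogonalized update directions with restarts appear in [GS78], the replacement of ill-conditioned secant data in [GS76], and least-squares extrapolation of residuals in [And65]. Tangents and adjoints are combined in [CV98] to recover sparse Jacobians, whereas we assume no sparsity. The use of a determinant in place of an independence assumption comes from [GSW06].

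Our bound for arbitrary methods adapts the perturbation technique of Brent, Winograd and Wolfe [BWW73] for scalar equations. Colbrook [Col26] has used that technique to treat infinitely many starting points with one entire function. Lower bounds for linear systems with products from both sides are given in [DEM26].

The following bounded deterioration argument is standard, cf. [SGW06]. We need it for arbitrary directions. Write $r_i=F(x_i)$, $B_i=A_iJ^{-1}$ and $P_i=\sigma_i\sigma_i^T/\sigma_i^T\sigma_i$.

**Lemma 3** *Assume (H), and let $(x_0,A_0)$ be close enough to $(x_*,J)$. Then, for any directions, Algorithm 1 is well defined and converges to $x_*$, with $\|B_i-I\|\le1/8$ and $\|r_{i+1}\|\le\|r_i\|/2$. Moreover $F'(x_i)J^{-1}=I+O(\|r_i\|)$ and*

$$B_i-I=(I-P_i)(B_{i-1}-I)+O(\|r_i\|),\tag{2}$$

$$r_{i+1}=(I-B_i^{-1})r_i+O(\|r_i\|^2).\tag{3}$$

*The constants depend only on $F$.*

**Proof:** Put $e_i=J(x_i-x_*)$. By (H), $F'(x_i)J^{-1}=I+O(\|e_i\|)$ and $r_i=e_i+O(\|e_i\|^2)$. From (1),

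$$B_i-I=(I-P_i)(B_{i-1}-I)+P_i\big(F'(x_i)J^{-1}-I\big),\qquad e_{i+1}=e_i-B_i^{-1}r_i.$$

As long as $\|B_i-I\|\le1/8$ and $e_i$ is small, we have $\|I-B_i^{-1}\|\le1/7$ and $\|e_{i+1}\|\le\|e_i\|/4$. Summation then gives $\|B_{i+1}-I\|\le\|B_0-I\|+O(\|e_0\|)\le1/8$. All assertions follow by induction. $\square$

The idea of the new directions is easiest to see for affine $F$. If the $\sigma_i$ are mutually orthogonal, each of them is orthogonal to all later residuals. We choose it orthogonal to the earlier residuals as well. The residuals are then confined to a subspace that loses one dimension per step, while the span of their differences gains one. After about $n/2$ steps the two spaces meet. At that point the Newton step is determined, although the Jacobian is not, and one further update makes Algorithm 1 take that step.

For nonlinear $F$ the residual differences are inexact and may be nearly dependent. We cannot perturb the steps to repair this, because (1) prescribes them. The main work is to arrange that near dependence either yields a large reduction of the residual or costs few steps.

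## 2 Main Result

Throughout, $m=p+2$ is the number of evaluations allowed per step. We first record the size of the two reference orders.

**Lemma 4** *For $n\ge m$ let $d=\lfloor n/m\rfloor$, and let $\theta_{n,m}>1$ solve $(1-1/\theta)(\theta^d-1)=2m$. For fixed $m$ and $n\to\infty$,*

$$n\ln\rho_n=\ln n-\ln\ln n+o(1),\qquad n\ln\theta_{n,m}=m(\ln n-\ln\ln n)+O(1).$$

**Proof:** Both $\lambda^d(\lambda-1)$ and $(1-1/\lambda)(\lambda^d-1)$ increase from $0$ to $\infty$ for $\lambda>1$. If $d\ln\lambda=\ln d-\ln\ln d+c$ with fixed $c$, both tend to $e^c$ as $d\to\infty$. Hence the roots correspond to $c=o(1)$ and $c=\ln(2m)+o(1)$, respectively. Take $d=n$ in the first case and $d=n/m+O(1)$ in the second. $\square$

We now describe the choice of directions. The iteration is divided into cycles of $N$ steps, the first of which starts at $x_1$. Within a cycle, $x$, $r$ and $A$ are the current point, residual and matrix. The number $t\ge\|r\|$ is the norm of the preceding residual, except that $t=\|r\|$ at the start of the cycle.

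We store a matrix $W\in\mathbb R^{n\times l}$ with orthonormal columns and two matrices $Y,U\in\mathbb R^{n\times k}$. Corresponding columns of $Y$ and $U$ approximate $Jv$ and $Av$ for some vector $v$. Put

$$Q=I-WW^T,\qquad \bar r=Qr.$$

For a matrix $X$, let $\operatorname{ran}X$ be its range and

$$\operatorname{vol}X=\sqrt{\det X^TX},\qquad s(X)=\min\Big\{1,\ \min_{\|c\|=1}\|Xc\|\Big\}.$$

Both numbers equal 1 if $X$ has no columns. We use three operations.

* An *update with $\sigma$* applies the first formula in (1) and replaces $U$ by $(I-P)U+PY$, where $P=\sigma\sigma^T/\sigma^T\sigma$. An *idle update* uses the first column of $W$ as $\sigma$.
* A *move* applies the second formula in (1) and evaluates the new residual $r_+$.
* A *probe with $z$* appends $z$ to $U$ and $QF'(x)A^{-1}z$ to $Y$. It costs one tangent.

A unit vector $z$ is *admissible* if it is orthogonal to $\operatorname{ran}[W,Y,\bar r]$ and $\operatorname{ran}U\subset\operatorname{ran}[Y,\bar r,z]$.

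**Algorithm 5 (One cycle)** *Let $0<\varepsilon<1/7$. Start with empty $W,Y,U$, and fix $\delta=\|r\|$, $\tau=\delta^\varepsilon$ and $\mu=\delta^{1/2}$. Repeat the following three phases, and end the cycle as soon as $N$ moves have been made.*

1. ***Closing.*** *While $\operatorname{ran}U\not\subset\operatorname{ran}Y$, update with a non-zero $\sigma\in\operatorname{ran}[Y,U]$ orthogonal to $\operatorname{ran}Y$, and move.*

2. ***Learning.*** *While $s(Y)\ge\mu$ and $\operatorname{dist}(\bar r,\operatorname{ran}Y)>\tau t$, put $f=n-k-l$ and do the following.*
   * *(a) Make $\max\{0,\min\{p,f-2\}\}$ probes, each with a currently admissible $z$.*
   * *(b) If $f\ge2$, update with an admissible $z$ and append $z$ to $W$. If $f=1$, make an idle update.*
   * *(c) Move. Append $\bar r/t$ to $U$ and $(\bar r-Qr_+)/t$ to $Y$, where $\bar r$ and $t$ are the values before the move.*

3. ***Pruning or steering.***
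   * *If $s(Y)<\mu$, prune: delete the column of $Y$ closest to the span of the others, together with the corresponding column of $U$, and repeat until $s(Y)\ge\mu$.*
   * *Otherwise steer: let $c$ minimize $\|\bar r-Yc\|$, update with $\sigma=\bar r-Uc$, and move. If this $\sigma$ is zero, use an idle update.*

*Free choices are made by any fixed rule depending on $W,Y,U,r$. If an instruction cannot be executed, the cycle is completed with the directions $\sigma_i=r_i$.*

The proof below shows that the last provision is never needed once $\delta$ is small. The result is an instance of Algorithm 1 of type $p$. The rule uses only residuals and vectors $F'(x)A^{-1}z$, so it is invariant under linear changes of the variables.

**Theorem 6** *Let $n\ge2$, $p\ge0$, $0<\varepsilon<1/7$ and*

$$N=\left\lceil\frac{(1+\varepsilon)n/m+5}{1-7\varepsilon}\right\rceil.$$

*Under the hypotheses of Lemma 3, Algorithm 1 with the directions of Algorithm 5 converges with r-order at least*

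$$\Big(1+\frac{\varepsilon^2n}{4m}\Big)^{1/N}.$$

**Proof:** There are four parts. The first controls the errors in the stored data, and the second shows that steering reduces the residual. The third bounds the volume lost in a learning step. The fourth deduces that every cycle contains many steering steps.

By Lemma 3 we need only consider cycles with sufficiently small $\delta$, and $\|r\|\le\delta$ holds throughout a cycle. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $F,n,p,\varepsilon$, but not on the cycle. A cycle has a bounded number of operations, so we may enlarge the constants after each of them. We write $B=AJ^{-1}$.

**Part 1** We claim that the columns of $Y$ and $U$ stay bounded and that

$$W^TY=W^TU=0,\qquad U=BY+O(\delta),\tag{4}$$

$$W^T(B-I)=O(\delta),\qquad W^Tr=O(\delta t).\tag{5}$$

These relations are vacuous at the start and are preserved by deletions.

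*Updates.* Each direction used is orthogonal to $\operatorname{ran}W$ or is a column of $W$. Thus $P$ commutes with $WW^T$. By (2) the new matrix is $B_+=(I-P)B+P+O(\delta)$, and so (4) and (5) are preserved. After an update with a unit vector $z\perp\operatorname{ran}[W,Y]$ we have $z^TU=0$ and $z^T(B_+-I)=O(\delta)$. If $z$ is admissible, then also $z^Tr=0$. Hence $z$ may be appended to $W$.

*Moves.* By (3),

$$W^Tr_+=W^T(B-I)B^{-1}r+O(\|r\|^2)=O(\delta\|r\|).$$

This is the second relation in (5) for the new value of $t$. The columns appended in 2(c) are bounded and lie in $\operatorname{ran}Q$. By (3) and (5),

$$(\bar r-Qr_+)/t=(r-r_+)/t+O(\delta)=B^{-1}\bar r/t+O(\delta),$$

as (4) requires.

*Probes.* Let $z\perp\operatorname{ran}W$ be a unit vector. We have $F'(x)A^{-1}z=B^{-1}z+O(\delta)$, and $W^TB^{-1}z=O(\delta)$ by (5). The new column $y$ of $Y$ therefore satisfies

$$y=B^{-1}z+O(\delta),\qquad\|y-z\|\le1/4.\tag{6}$$

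This proves the claim.

We note two facts for later use. By (4), the singular values of $U$ and $BY$ differ by $O(\delta)$. Hence

$$\max\{s(Y),s(U)\}\gtrsim\delta^{3/4}\quad\Longrightarrow\quad s(U)\asymp s(Y),\quad\operatorname{vol}U\asymp\operatorname{vol}Y.\tag{7}$$

Next, let $X$ have full column rank, and let $v$ be a bounded vector at distance $h>0$ from $\operatorname{ran}X$. Then

$$\operatorname{vol}[X,v]=h\operatorname{vol}X,\qquad s([X,v])\gtrsim h\,s(X).\tag{8}$$

For the inequality, observe that $\|Xc+\gamma v\|\le1$ implies $|\gamma|\le1/h$ and $\|c\|\le(1+\|v\|/h)/s(X)$.

**Part 2** The first step of a cycle is a learning step with $f=n\ge2$. So $W$ has a column whenever an idle update is requested.

Consider a steering step, and put

$$\Delta=\operatorname{dist}(\bar r,\operatorname{ran}Y)+\delta t/s(Y).$$

Since $\|Yc\|\le t$, we have $\|c\|\le t/s(Y)$. By (4) and (5), $r=Yc+O(\Delta)$ and $Br=Uc+O(\Delta)$. Therefore

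$$(I-B)r=(\bar r-Uc)+O(\Delta).$$

The projector $I-P$ annihilates $\bar r-Uc$. Thus (2) gives $(I-B_+)r=O(\Delta)$, and (3) gives

$$\|r_+\|\lesssim\operatorname{dist}(\bar r,\operatorname{ran}Y)+\delta t/s(Y).\tag{9}$$

Algorithm 5 steers only when $s(Y)\ge\mu$ and the distance is at most $\tau t$. Since $\delta/\mu\le\tau$, a steering step at $x_i$ yields

$$\|r_{i+1}\|\lesssim\tau\|r_{i-1}\|.\tag{10}$$

**Part 3** We show that before and after each learning step

$$\operatorname{ran}U\subset\operatorname{ran}[Y,\bar r],\qquad\operatorname{vol}[U,\bar r]\gtrsim\operatorname{vol}[Y,\bar r].\tag{11}$$

We also show that the step changes $Y$ into a matrix $Y_+$ with

$$\operatorname{vol}Y_+\gtrsim\tau\operatorname{vol}Y.\tag{12}$$

On entry to Phase 2 we have $\operatorname{ran}U\subset\operatorname{ran}Y$ and $s(Y)\ge\mu$. By (7) the two ranges coincide and the volumes are comparable. This gives (11).

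Suppose now that (11) holds and a learning step begins. Then $[Y,\bar r]$ has full column rank and its columns lie in $\operatorname{ran}Q$, so $f\ge1$. Let $\mathcal R=\operatorname{ran}[Y,\bar r]$ for the current $Y$, and let $\Pi$ be the orthogonal projector onto $\mathcal R$. We claim that during 2(a)

$$\dim(\mathcal R+\operatorname{ran}U)\le\dim\mathcal R+1,\qquad\operatorname{vol}[\Pi U,\bar r]\gtrsim\operatorname{vol}[Y,\bar r]>0.\tag{13}$$

Initially this follows from (11). The first relation shows that an admissible vector exists whenever $\mathcal R\ne\operatorname{ran}Q$. At most $f-2$ probes are made when $f\ge2$, so this condition holds each time such a vector is requested.

Consider a probe that appends $z$ to $U$ and $y$ to $Y$. The columns of $U-\Pi U$ are multiples of $z$. Hence $[U,z,\bar r]$ has range $\mathcal R\oplus\mathbb Rz$ and volume $\operatorname{vol}[\Pi U,\bar r]$. Put $y_\perp=(I-\Pi)y$. By (6), $\|y_\perp-z\|\le1/4$.

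The orthogonal projection from $\mathcal R\oplus\mathbb Rz$ onto the new space $\mathcal R\oplus\mathbb Ry_\perp$ fixes $\mathcal R$ and multiplies volumes by $z^Ty_\perp/\|y_\perp\|\ge3/5$. The volume of $[Y,\bar r]$ is multiplied by $\|y_\perp\|\in[3/4,5/4]$. The range of the new $U$ lies in the sum of the new space and $\mathbb Rz$. Thus (13) persists.

The distance of $y$ from $\operatorname{ran}Y$ also lies in $[3/4,5/4]$. By (8), the probes therefore change $\operatorname{vol}Y$ and $\operatorname{dist}(\bar r,\operatorname{ran}Y)$ only by factors $\asymp1$, and they leave $s(Y)\gtrsim\mu$.

The update in 2(b) replaces $U$ by $\Pi U$. This is also true for $f=1$, when $U=\Pi U$ already and the update is idle. Just before the move we thus have $\operatorname{ran}[U,\bar r]=\mathcal R$ and, by (13) and (7),

$$\operatorname{dist}(\bar r,\operatorname{ran}U)=\frac{\operatorname{vol}[U,\bar r]}{\operatorname{vol}U}\gtrsim\frac{\operatorname{vol}[Y,\bar r]}{\operatorname{vol}Y}\gtrsim\tau t.$$

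By (7) and (8), the matrix $U_+=[U,\bar r/t]$ satisfies

$$\operatorname{vol}U_+\gtrsim\tau\operatorname{vol}Y,\qquad s(U_+)\gtrsim\tau\mu\ge\delta^{3/4}.$$

Applying (7) to $U_+$ and $Y_+$ gives (12).

Finally, put $\bar r_+=Qr_+$ and compare

$$[U_+,\bar r_+]=[U,\ \bar r/t,\ \bar r_+],\qquad[Y_+,\bar r_+]=[Y,\ (\bar r-\bar r_+)/t,\ \bar r_+].$$

Both matrices have range $\mathcal R+\mathbb R\bar r_+$. Their volumes arise from $\operatorname{vol}[U,\bar r]$ and $\operatorname{vol}[Y,\bar r]$ through the same factor $\operatorname{dist}(\bar r_+,\mathcal R)/t$. So (11) holds after the step.

**Part 4** Suppose the cycle has $N_C$ closing steps, $N_L$ learning steps, $N_S$ steering steps and $D$ deletions. Then $N=N_C+N_L+N_S$.

*Deletions.* By (12), $Y$ always has full column rank. If $s(Y)<\mu$, some column is within $\sqrt n\,\mu$ of the span of the others. A deletion therefore multiplies $\operatorname{vol}Y$ by at least $1/(\sqrt n\,\mu)$. The volume starts at 1 and stays bounded, so (12) gives

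$$\delta^{\varepsilon N_L-D/2}=\tau^{N_L}\mu^{-D}\lesssim1.$$

For small $\delta$ this forces $D\le2\varepsilon N+1$.

*Learning steps.* Each one raises $k+l$ by $\min\{m,f\}$, each deletion lowers it by one, and $k+l\le n$. Thus at most $(n+D)/m$ learning steps have $f\ge m$. A step with $f<m$ leaves $k+l=n$, after which there is no learning until a column has been deleted. Consequently

$$N_L\le(n+D)/m+D+1.$$

*Closing steps.* Let $b=\operatorname{rank}[Y,U]-k$. A closing update puts the new range of $[Y,U]$ inside the intersection of the old range with $\sigma^\perp$. It therefore lowers $b$, and Phase 1 ends when $b=0$.

On leaving Phase 2 we have $\operatorname{ran}U\subset\operatorname{ran}[Y,\bar r]$. A steering update preserves this inclusion, because its direction lies in that space or the update is idle. So $b\le1$ after steering. A deletion raises $b$ by at most one, so $b\le1+j\le2j$ after $j\ge1$ columns have been pruned. Hence $N_C\le N_S+2D$.

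Adding these bounds and using $m\ge2$, we obtain

$$N\le\frac nm+1+2N_S+\frac72D\le\frac nm+5+2N_S+7\varepsilon N.$$

The definition of $N$ now gives $N_S\ge\varepsilon n/(2m)$.

At least half of the steering steps have indices of equal parity. We apply (10) to these and use the monotonicity of the residual norms. The next cycle then starts with

$$\delta_+\lesssim\delta\,\tau^{N_S/2}\le\delta^\kappa,\qquad\kappa=1+\frac{\varepsilon^2n}{4m}.$$

Since $\delta\to0$, the value of $-\ln\delta$ in cycle $\nu$ is eventually at least a positive multiple of $\kappa^\nu$. The residual norms decrease and $\|x_i-x_*\|\asymp\|r_i\|$. Hence the r-order is at least $\kappa^{1/N}$. $\square$

The bound of Theorem 6 overtakes $\rho_n$ only for very large $n$. When one tangent is available, a simpler cycle does so in moderate dimension.

**Example 7** Let $p=1$, let $n$ be even and let $T\ge1$. Begin each cycle with $n/2$ steps of the following kind: probe with a unit vector orthogonal to $\operatorname{ran}[W,Y]$, update with a unit vector orthogonal to the enlarged $\operatorname{ran}[W,Y]$, append that vector to $W$, and move. Record no residual differences. Then make $2T-1$ steering steps.

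Part 1 applies, with the estimate for $W^Tr$ holding after every move. By (6) and (8), the first $n/2$ steps give $s(Y)\gtrsim1$ and $\operatorname{ran}Y=\operatorname{ran}Q$. So (9) yields $\|r_{i+1}\|\lesssim\delta\|r_{i-1}\|$ at each steering step, and $\delta_+\lesssim\delta^{T+1}$. Hence

$$\omega^{\rm ATR}_{n,1}\ge(T+1)^{1/(n/2+2T-1)}.$$

For $n=100$ and $T=12$ this is $13^{1/73}>1.0357$. On the other hand $\rho_{100}<1.035$, since $1.035^{100}\cdot0.035>1$.

We now bound what any method with the same evaluations can achieve.

**Theorem 8** *Let $n\ge m=p+2$. For every method of type $p$ there are an entire map $F$, real on $\mathbb R^n$ and satisfying (H), and a sequence of starting data tending to $(x_*,F'(x_*))$, with the following property. From each of these starting data the iterates either fail to converge to $x_*$ or have r-order at most $\theta_{n,m}$.*

**Proof:** We construct $F$ while answering the method's requests, then estimate the resulting errors, and finally choose the starting data. We may assume that all $m$ evaluations are made in every step. A method that stops is regarded as repeating its last iterate.

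**Part 1** Consider rounds $i=1,2,\dots$ in which a value, $p$ tangents and one adjoint are requested at a point $\xi_i$. Number the requests consecutively, so that request $j$ belongs to round $i=\lceil j/m\rceil$. Its *window* consists of the requests up to $j$ in rounds $i-d+1,\dots,i$, where $d=\lfloor n/m\rfloor$.

Once request $j$ is posed, choose a unit vector $w_j$ orthogonal to

* the differences of the points in the window of $j$,
* the tangent directions in the window of $j$,
* the adjoint directions in the window of $j-1$.

These are at most $(d-1)+pd+d<n$ independent conditions. Starting from $g_0=\gamma_0=1$, define

$$\ell_j(x)=\frac{w_j^T(x-\xi_i)}{1+|w_j^T\xi_i|},\qquad g_j=\ell_j\prod_b\ell_{m(i-bd)}^2,$$

$$h_j=\frac{2^{-j^2}}{32}\gamma_{j-1},\qquad\gamma_j=\frac{h_j}3\prod_b\Big(\frac{h_{m(i-bd)}}3\Big)^2.$$

The products run over all $b\ge1$ with $i-bd\ge1$. Note that $h_j<1$ and $h_{j+1}\le h_j/96$.

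We answer request $j$ from a polynomial map $F_j$ with a unique zero $\zeta_j$ in the closed real unit ball. Put $F_0(x)=x$ and

$$F_j(x)=F_{j-1}(x)\pm4h_j\,\frac{g_{j-1}(x)}{g_{j-1}(\zeta_{j-1})}\,w_j.\tag{14}$$

We show by induction that the signs can be chosen so that

$$|w_\nu^T(\zeta_j-\xi_{\lceil\nu/m\rceil})|\ge h_\nu\qquad(1\le\nu\le j).\tag{15}$$

On the unit ball we have $|\ell_\nu(x)|\ge\frac13\min\{1,|w_\nu^T(x-\xi)|\}$ for $\xi=\xi_{\lceil\nu/m\rceil}$. To see this, distinguish whether $|w_\nu^T\xi|\ge2$. So (15) for $j-1$ gives $|g_{j-1}(\zeta_{j-1})|\ge\gamma_{j-1}$. The coefficient of $g_{j-1}w_j$ in (14) therefore has modulus at most $2^{-j^2}/8$.

The polynomial $g_{j-1}$ has at most $j$ affine factors. Each has gradient of norm at most 1 and modulus at most $\max\{1,\|x\|\}$ on $\mathbb C^n$. Since $\sum_jj2^{-j^2}<1$, the map $F_j-\mathrm{id}$ and its derivative are bounded by $1/8$ on the unit ball. The contraction principle provides $\zeta_j$. From $F_j(\zeta_{j-1})=\pm4h_jw_j$ we get

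$$\|\zeta_j-\zeta_{j-1}\|\le5h_j,\qquad\|\zeta_j-\zeta_{j-1}\pm4h_jw_j\|\le h_j.$$

One of the two signs thus gives $|w_j^T(\zeta_j-\xi_i)|\ge3h_j$. The displacements of the zero after any request $\nu$ add up to at most $5\sum_{j>\nu}h_j<h_\nu$. This proves (15).

The correction in (14) preserves all earlier answers. At a point in the window of $j-1$, the polynomial $g_{j-1}$ vanishes and its gradient is a multiple of $w_{j-1}$. The correction thus has value zero there, and its Jacobian is a multiple of $w_jw_{j-1}^T$. This matrix is annihilated from the right by the tangent directions of that window and from the left by its adjoint directions. At every older point one of the squared factors vanishes, so the correction and its Jacobian are both zero.

The bound on the coefficients also shows that $F_j$ converges locally uniformly on $\mathbb C^n$. The limit $F$ is entire and reproduces every answer. It satisfies (H) at $x_*=\lim\zeta_j$, and (15) gives

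$$\|\xi_i-x_*\|\ge h_{mi}.\tag{16}$$

**Part 2** Put $\alpha_i=-\ln h_{mi}$, an increasing sequence. Taking logarithms in the definition of $h_j$ and summing over one round gives

$$\alpha_{i+1}\le\alpha_i+2m\sum_{b\ge1,\ bd\le i}\alpha_{i+1-bd}+O(i^2).$$

For $\lambda>\theta_{n,m}$ we have $1/\lambda+2m/(\lambda^d-1)<1$. Induction with a sufficiently large constant $C_\lambda$ then shows that $\alpha_i\le C_\lambda\lambda^i$. By (16),

$$\|\xi_i-x_*\|\ge\exp(-C_\lambda\lambda^i).\tag{17}$$

**Part 3** The construction does not depend on how the requests are generated. We use it to serve countably many runs of the method, one step per round. Divide the rounds into consecutive stretches, the $\nu$-th being at least $\nu$ times as long as all earlier ones together. Assign each stretch to one run, so that every run receives infinitely many stretches.

A run that is first served after request $j$ starts from $(\zeta_j,F_j'(\zeta_j))$. These starting data tend to $(x_*,F'(x_*))$. Since all answers agree with $F$, each run is the method's actual run on $F$.

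At the ends of the stretches of a fixed run, the ratio of its own step number to the round number tends to 1. If the run converges to $x_*$, then (17) bounds its r-order by every $\lambda>\theta_{n,m}$. $\square$

**Corollary 9** *For each fixed $p\ge0$ there is a constant $C$ such that, for all large $n$,*

$$(p+2)(\ln n-2\ln\ln n)-C\ \le\ n\ln\omega^{\rm ATR}_{n,p}\ \le\ n\ln\omega^*_{n,p}\ \le\ (p+2)(\ln n-\ln\ln n)+C.$$

*In particular, both $\omega^{\rm ATR}_{n,p}$ and $\omega^*_{n,p}$ equal $\rho_n^{p+2+o(1)}$.*

**Proof:** Take $\varepsilon=1/(8+\ln n)$ in Theorem 6. Then

$$N=\frac nm\big(1+O(1/\ln n)\big),\qquad\ln\Big(1+\frac{\varepsilon^2n}{4m}\Big)=\ln n-2\ln\ln n+O(1).$$

This gives the first inequality. The remaining assertions follow from Theorem 8 and Lemma 4. $\square$

## 3 Conclusions

The order $\rho_n$ is not the limit for adjoint rank-one updates. At the evaluation costs of the two methods in [GSW06], a different choice of directions raises the logarithm of the guaranteed r-order from $\ln\rho_n$ to $(2-o(1))\ln\rho_n$ and $(3-o(1))\ln\rho_n$, respectively. The update formula, the full steps and the invariance under linear changes of the variables are retained, and no independence of the steps is assumed. No deterministic method with the same evaluations can improve the factors 2 and 3.

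These statements concern local convergence in exact arithmetic. They count evaluations and leave out the linear algebra needed to select the directions. We do not claim q-superlinear convergence for Algorithm 5, or a practical advantage in small dimension. The coefficient of $\ln\ln n$ in Corollary 9 remains open.

## References

[And65] D. G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM*, 12:547–560, 1965.

[Bre73] R. P. Brent. Some efficient algorithms for solving systems of nonlinear equations. *SIAM J. Numer. Anal.*, 10:327–344, 1973.

[BWW73] R. P. Brent, S. Winograd, and P. Wolfe. Optimal iterative processes for root-finding. *Numer. Math.*, 20:327–341, 1973.

[Col26] M. J. Colbrook. Adversarial Wronskians: A proof of the Kung–Traub conjecture. arXiv:2610.40660, 2026.

[CV98] T. F. Coleman and A. Verma. The efficient computation of sparse Jacobian matrices using automatic differentiation. *SIAM J. Sci. Comput.*, 19:1210–1233, 1998.

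[DEM26] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[Gay79] D. M. Gay. Some convergence properties of Broyden's method. *SIAM J. Numer. Anal.*, 16:623–630, 1979.

[GS76] W. B. Gragg and G. W. Stewart. A stable variant of the secant method for solving nonlinear equations. *SIAM J. Numer. Anal.*, 13, 1976.

[GS78] D. M. Gay and R. B. Schnabel. Solving systems of nonlinear equations by Broyden's method with projected updates. In *Nonlinear Programming 3*. Academic Press, 1978.

[GSW06] A. Griewank, S. Schlenkrich, and A. Walther. A quasi-Newton method with optimal r-order without independence assumption. Preprint, 2006.

[Jan79] J. Jankowska. Theory of multivariate secant methods. *SIAM J. Numer. Anal.*, 16:547–562, 1979.

[OR70] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

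[SGW06] S. Schlenkrich, A. Griewank, and A. Walther. Local convergence analysis of TR1 updates for solving nonlinear equations. MATHEON Preprint 337, 2006.
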